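# Differentiate, Then Condition: A Short Proof of the Posterior Policy Gradient Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Nota, da Silva, and Thomas (2021) showed that the posterior value function is an unbiased baseline for policy gradient methods, and that it never gives higher variance than the state value function. We derive both results from one derivative and one conditional expectation. Differentiating the statement that advantages average to zero produces a gradient estimator with the state baseline already in place. Conditioning that estimator on the observed episode produces the posterior estimator. The proof does not invoke the policy gradient theorem, a baseline lemma, or an auxiliary posterior sample. It also extends the variance comparison from single timesteps to whole episodes.

## 1. Introduction

A reinforcement learning agent often judges an action by comparing the rewards that follow it with a *baseline*. The familiar argument that this causes no bias relies on the baseline being fixed before the action is drawn. A baseline computed in hindsight need not have that property.

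Suppose, for instance, that you pass your mailbox on the way home. If you open it, you learn whether a parcel was waiting. If you walk past, you remain unsure. Your final opinion of how promising the situation was therefore depends on your choice, even though the contents of the mailbox do not. Using that opinion to judge the choice appears circular.

Nota et al. (2021) proved that it is sound. Their main results state that this opinion, the *posterior value function*, is an unbiased baseline (their Theorem 2) and does not increase variance (their Theorem 3). Earlier proofs of unbiasedness start from an estimator without a baseline, subtract a term, and show that the term has mean zero. We instead arrange for the baseline to be present from the first line, so that there is nothing to subtract. Hindsight then enters through a single identity, which settles both the mean and the variance.

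## 2. Background and Notation

We use the setting of Nota et al. (2021). A *partially observable Markov decision process* (POMDP) has a discrete state set $\mathcal S=\mathcal O\times\mathcal Z$, a discrete action set $\mathcal A$, transition function $P$, mean reward function $R$, and initial distribution $d_0$. In state $S_t=(O_t,Z_t)$, the agent sees only $O_t$. It draws $A_t\sim\pi_\theta(O_t,\cdot)$ and receives reward $R_t$. The policy is differentiable in $\theta$, which ranges over an open subset of $\mathbb R^d$, and $\nabla$ denotes the gradient in $\theta$.

An episode ends at the first time $T$ at which the absorbing state $s_\infty$ is reached. As in their paper, $|R_t|\le R_{\max}$ and $\mathbb E[T]=\sum_t\Pr(S_t\ne s_\infty)<\infty$. The *history*, *return*, and *score* are

$$H:=(O_0,A_0,R_0,\dots,s_\infty),\qquad G_t:=\sum_{k\ge t}R_k,\qquad \psi_t:=\nabla\ln\pi_\theta(O_t,A_t),$$

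with $R_t=0$ and $\psi_t=0$ for $t\ge T$. Note that $T$, $G_t$, and $\psi_t$ are functions of $H$.

### 2.1. Value Functions

The *state value* $v^\theta(s)$ is the expected return from $s$. The objective is $J(\theta):=\sum_s d_0(s)v^\theta(s)$, and the *action value* is

$$q^\theta(s,a):=R(s,a)+\sum_{s'}P(s,a,s')\,v^\theta(s').$$

By the Markov property, $v^\theta(S_t)=\mathbb E[G_t\mid S_t]$ and $q^\theta(S_t,A_t)=\mathbb E[G_t\mid S_t,A_t]$. These are integrable because $|G_t|\le R_{\max}T$. Since $v^\theta$ is the average of $q^\theta$ over actions, every nonterminal $s=(o,z)$ satisfies

$$\sum_a\pi_\theta(o,a)\big(q^\theta(s,a)-v^\theta(s)\big)=0. \tag{1}$$

The *posterior value function* is $u_t^\theta(H):=\mathbb E[v^\theta(S_t)\mid H]$.

### 2.2. Gradient Estimators and Their Variance

The *state estimator* and the *posterior estimator* are

$$X_t:=\big(G_t-v^\theta(S_t)\big)\psi_t,\qquad Y_t:=\big(G_t-u_t^\theta(H)\big)\psi_t,$$

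with episode totals $X:=\sum_tX_t$ and $Y:=\sum_tY_t$. For a random vector $W$, let $\operatorname{Var}(W):=\mathbb E\|W-\mathbb E[W]\|^2$, taken to be infinite if $W$ is not square integrable.

### 2.3. Regularity

Nota et al. take as background both the policy gradient theorem (Sutton et al., 1999) and the unbiasedness of state baselines (Williams, 1992). Together, these say that

$$\nabla J(\theta)=\mathbb E[X]. \tag{2}$$

On infinite spaces, such statements tacitly require that expectations exist and that limits can be exchanged. We will derive (2), so we make these requirements explicit. Call a POMDP with its policy *regular* if, after unreachable states are discarded:

- **(R1)** $\pi_\theta$ is positive, $v^\theta$ is differentiable in $\theta$, and the sums in $J$, $q^\theta$, and (1) can be differentiated term by term.
- **(R2)** $\sum_t\mathbb E\big[\|X_t\|+\|\nabla v^\theta(S_t)\|\big]<\infty$.

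Every finite POMDP with a positive policy is regular (Supplement A), and some integrability condition is unavoidable in the infinite case (Supplement B). Regularity is used only to derive (2). Theorem 1 also covers every other setting in which (2) holds, so it assumes no more than the original result.

## 3. The Posterior Policy Gradient Estimator

We first show that hindsight introduces no bias.

**Theorem 1 (Posterior policy gradient; Nota et al., 2021, Theorem 2).** *For any regular POMDP,*

$$\nabla J(\theta)=\mathbb E\left[\sum_{t=0}^\infty\big(G_t-u_t^\theta(H)\big)\nabla\ln\pi_\theta(O_t,A_t)\right]. \tag{3}$$

*More generally, in any POMDP, $\mathbb E[Y]=\mathbb E[X]$ whenever $X$ is integrable. Hence (3) holds wherever (2) does.*

*Proof.* **Differentiate.** Apply the product rule to (1):

$$0=\sum_a\nabla\pi_\theta(o,a)\big(q^\theta(s,a)-v^\theta(s)\big)+\sum_{a,s'}\pi_\theta(o,a)P(s,a,s')\nabla v^\theta(s')-\nabla v^\theta(s).$$

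Since $\nabla\pi_\theta=\pi_\theta\nabla\ln\pi_\theta$, the first sum is $\mathbb E[X_t\mid S_t=s]$. The second is $\mathbb E[\nabla v^\theta(S_{t+1})\mid S_t=s]$. At $s_\infty$ all three terms vanish, so averaging over $S_t$ gives

$$\mathbb E[X_t]=\mathbb E[\nabla v^\theta(S_t)]-\mathbb E[\nabla v^\theta(S_{t+1})].$$

By (R2) we may sum over $t$. The right side telescopes, leaving $\mathbb E[X]=\mathbb E[\nabla v^\theta(S_0)]=\nabla J(\theta)$.

**Condition.** The history determines every $G_t$, every $\psi_t$, and the finite number of terms $T$. Conditioning on $H$ therefore just replaces each $v^\theta(S_t)$ by $u_t^\theta(H)$:

$$\mathbb E[X_t\mid H]=Y_t,\qquad \mathbb E[X\mid H]=Y. \tag{4}$$

Each identity holds in any POMDP in which the variable being conditioned is integrable.¹ Taking expectations gives $\mathbb E[Y]=\mathbb E[X]$. ∎

> ¹ No infinite sum is exchanged with an expectation. On the $H$-measurable event $\{T\le n,\ \max_t\|\psi_t\|\le n\}$, there are at most $n$ terms, each integrable, so (4) is ordinary linearity. These events increase to an event of probability one.

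Identity (4) says that the posterior estimator is the Rao–Blackwellization of the state estimator, so it also gives the variance result.

**Theorem 2 (extending Nota et al., 2021, Theorem 3).** *For every POMDP and every timestep $t$,*

$$\operatorname{Var}(Y_t)\le\operatorname{Var}(X_t).$$

*Moreover, $\operatorname{Var}(Y)\le\operatorname{Var}(X)$.*

*Proof.* We may assume that $\operatorname{Var}(X_t)$ is finite. By (4), $X_t-Y_t$ has mean zero given $H$. It is thus uncorrelated with $Y_t$, which is a function of $H$, and

$$\operatorname{Var}(X_t)=\operatorname{Var}(Y_t)+\mathbb E\|X_t-Y_t\|^2. \tag{5}$$

The same argument applies with the subscripts removed. ∎

### 3.1. The Mailbox Example

Let the mailbox hold a hidden amount $Z_0$, equal to $0$ or $8$ with equal probability. The agent opens it with probability $p=1/(1+e^{-\theta})$ and collects $Z_0$, or walks past and collects nothing. Either action ends the episode. Then $J(\theta)=4p$ and $\nabla J(0)=1$.

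| $Z_0$ | Action | $G_0$ | $\psi_0$ | $v^\theta(S_0)$ | $u_0^\theta(H)$ | $X$ | $Y$ |
|---|---|---|---|---|---|---|---|
| 8 | Open | 8 | 1/2 | 4 | 4 | 2 | 2 |
| 0 | Open | 0 | 1/2 | 0 | 0 | 0 | 0 |
| 8 | Pass | 0 | −1/2 | 4 | 2 | 2 | 1 |
| 0 | Pass | 0 | −1/2 | 0 | 2 | 0 | 1 |

*Table 1.* The four equally likely outcomes at $\theta=0$.

The posterior baseline reveals the action completely, since it equals $2$ exactly when the agent walks past. The usual independence argument therefore cannot be applied to it directly. However, $Y$ is obtained from $X$ by averaging the last two rows, which share a history. The mean remains $1$, and the variance falls from $1$ to $1/2$.

## 4. Discussion

An agent updates its parameters using the episode total $Y$. A variance bound for each $Y_t$ does not by itself give the corresponding bound for $Y$, because different timesteps may be correlated. Theorem 2 handles these correlations without computing them, since every term is conditioned on the same $H$.

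The conditioning step does not use discreteness, and it uses nothing about $v^\theta(S_t)$ beyond integrability. It therefore applies equally to continuous spaces and to a fixed approximate value function. Replacing $\psi_t$ by $1$ also gives $\operatorname{Var}(G_t-u_t^\theta(H))\le\operatorname{Var}(G_t-v^\theta(S_t))$, the hindsight inequality in Theorem 1 of Nota et al.

## 5. Related Work

The posterior policy gradient theorem and the per-timestep variance bound are due to Nota et al. (2021). They build on the policy gradient theorem, describe their unbiasedness proof as a reduction to the proof for state baselines, and prove the variance bound separately. Our comparison rests on their main text, as their supplement was not available to us. The conditioning step may appear there in some form, and we claim no priority for it.

The closest other treatment is that of Mesnard et al. (2021; Theorems 2 and 3 and Corollary 1 of the arXiv version). It also starts from the policy gradient theorem, and then takes three further steps:

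1. Hindsight statistics that are conditionally independent of the action are shown to give valid baselines.
2. A single sample from the exact posterior is shown to have this independence.
3. The sample is averaged out to obtain the posterior value function.

Their corollary gives unbiasedness but does not state the gradient variance comparison. The proof above needs neither the extra random variable nor the two independence results. It also replaces the policy gradient theorem and the baseline lemma, on which both earlier routes rely, with one derivative. The work of the baseline lemma is done by writing $v^\theta$ inside the sum in (1).

Both of our tools are classical. Improving an estimator by conditioning is due to Rao (1945) and Blackwell (1947). Lyu et al. (2024) prove a related comparison between critics that use the hidden state and critics that use only the observed past. Differentiating the Bellman equation is the method of Sutton et al. (1999). The centered form used here is an infinitesimal version of the performance difference lemma of Kakade and Langford (2002), and Lee (2020, Appendix A.2) likewise uses the zero mean of the advantage to reach a gradient in advantage form. Our contribution is the short route obtained by combining these tools.

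## 6. Conclusions

We proved the main results on posterior value functions in two steps. Differentiating (1) shows that the state estimator is unbiased, and conditioning on the history turns it into the posterior estimator. Conditioning preserves the mean and cannot raise the variance, either at one timestep or over a whole episode.

## Supplemental Material

### A. Finite POMDPs Are Regular

Let $\mathcal S$ and $\mathcal A$ be finite and let $\pi_\theta$ be positive. The set of reachable nonterminal states is then independent of $\theta$. Let $P_\theta$ and $r_\theta$ be the transition matrix and mean reward vector that the policy induces on this set.

Each of these states is reached with positive probability and $\mathbb E[T]<\infty$, so the expected remaining time from each is finite. Hence $\sum_kP_\theta^k$ converges and $v^\theta=(I-P_\theta)^{-1}r_\theta$, which is differentiable by Cramer's rule. All sums in (R1) are finite, so (R1) holds.

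For fixed $\theta$, finiteness gives a constant $C$, independent of $t$, that bounds $|v^\theta|$, $\|\nabla v^\theta\|$, $\|\psi_t\|$, and $\mathbb E[|G_t|\mid S_t,A_t]$. The last of these is at most $R_{\max}$ times the expected remaining time. Term $t$ of (R2) is therefore at most $(2C^2+C)\Pr(t<T)$, and the series is at most $(2C^2+C)\,\mathbb E[T]<\infty$. ∎

### B. Integrability Cannot Be Omitted

Consider a fully observable process that starts in state $n\ge1$ with probability $2^{-n}$ and ends after one action. One action has probability $1/3$ and reward $1$. The other two have probabilities $\frac13\big(1\pm\frac12\sin(2^n\theta)\big)$ and reward $0$.

Rewards are bounded, $T=1$, and $J(\theta)=v^\theta(n)=u_0^\theta(H)=1/3$. Also $G_0\psi_0=0$, so the policy gradient theorem without a baseline holds. At $\theta=0$, however, the two unrewarded actions have scores $\pm2^{n-1}$, and

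$$\mathbb E|Y|=\sum_{n\ge1}2^{-n}\cdot\frac23\cdot\frac13\cdot2^{n-1}=\infty .$$

The positive and negative parts of $Y$ both have infinite mean, so the right side of (3) is undefined. Any version of the theorem on infinite spaces must therefore include an integrability condition, whether stated or tacit.
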